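# A DIRECT PROOF OF THE DUAL GAP FUNCTION THEOREM FOR A CLASS OF PLAYER CONVEX GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harms, Hoheisel, and Kanzow introduced a dual gap function for generalized Nash equilibrium problems with a nonempty feasible set, cost functions that are convex in all variables, and strategy mappings with closed and convex graphs. Their main theorem says that this function is continuously differentiable, that its zeros yield equilibria, and that every subgradient of an associated function at an equilibrium is a zero. We give a short proof under the same assumptions. The game is encoded in one convex function of a strategy vector and a deviation from it, and the only analytic tool is a quadratic growth inequality, which we prove. We also give a short proof of their second-order result: for twice continuously differentiable convex data, the gradient is piecewise smooth wherever the solutions of two auxiliary programs satisfy the constant rank constraint qualification.

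**Key Words:** Generalized Nash equilibrium, dual gap function, conjugate function, quadratic growth, constant rank constraint qualification, $PC^1$ function.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), each player minimizes a cost function over a set that may vary with the choices of the opponents. We refer to [4] for an overview and to Section 3 for the precise setting.

The Nikaido-Isoda function [14] and its regularization [5] turn a player convex GNEP into an optimization problem, which is in general constrained and nonsmooth [2]. Building on work for quasi-variational inequalities [1, 7], Harms, Hoheisel, and Kanzow [8] obtained a smooth and unconstrained problem for feasible games whose costs are convex in all variables and whose strategy mappings have closed convex graphs; see also the thesis [6]. They write the regularized gap function as a difference $f_\alpha-h_\alpha$ and minimize the *dual gap function* $d_\alpha^*=h_\alpha^*-f_\alpha^*$. The properties of $d_\alpha^*$ form their main result, [8, Theorem 3.13].

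Their proof has four ingredients:

- the characterization of equilibria by the regularized gap function, taken from [2];
- the convexity and lower semicontinuity of the optimal value function $h_\alpha$;
- Hogan's stability results [11] and Danskin's theorem, for the smoothness of the conjugates;
- Toland-Singer duality [21, 24], with details referred to [7].

Up to a scaling of its argument, $d_\alpha^*$ is also a difference of two Moreau envelopes. The theory of such differences [3, 10, 22, 23], in particular [23, Lemma 4], can therefore replace the last two ingredients. That route still requires the first two.

The proof given here needs none of the four. We use one strongly convex function $G_\alpha(x,w)$, where $w$ collects the players' deviations from $x$. Then $h_\alpha^*(y)$ is the maximum of $x^Ty-G_\alpha(x,w)$, and $f_\alpha^*(y)$ is the same maximum restricted to $w=0$. So the gap vanishes exactly when the maximizer has no deviation. At such a maximizer, the quadratic growth term cancels the regularization term, and what remains is the definition of an equilibrium. The same growth inequality gives the smoothness.

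The tools are classical. The growth inequality and its consequence for conjugates belong to Moreau's theory [13], and $G_\alpha$ is a perturbation function in the sense of Rockafellar [19]. The expression of $h_\alpha^*$ as a joint maximum is already in [8, Lemma 3.11], and the converse part of the theorem follows the usual argument behind Toland's duality. Our contribution is to read the theorem off the comparison of the two maxima.

We also reprove the piecewise smoothness of $\nabla d_\alpha^*$ for twice continuously differentiable convex data under constant rank assumptions [8, Theorems 2.11 and 4.4]. As in [8, 15, 17], the smooth pieces come from finitely many KKT systems. We first relax the constraints by $\varepsilon>0$, so that Slater's condition holds, and carry $\varepsilon$ through the implicit function theorem. One limit argument, of a type familiar from [16], then replaces Janin's multiplier theorem [12] and the three lemmas that [8] quotes from [9].

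Section 2 proves the growth inequality and the result on parametric programs. Section 3 proves the main theorem and depends only on Subsection 2.1. Section 4 treats piecewise smoothness of the gradient, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, and "lsc" means lower semicontinuous. The indicator $\delta_C$ equals $0$ on $C$ and $+\infty$ elsewhere. For a vector function $c$ and an index set $J$, we write $Dc_J(u)$ for the matrix with rows $\nabla c_j(u)^T$, $j\in J$. Results of [8] are numbered as in the preprint.

## 2 Preliminaries

### 2.1 A Tool from Convex Analysis

The *conjugate* of $q:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is $q^*(v):=\sup_u[u^Tv-q(u)]$. If $q(\bar u)$ is finite, then $v\in\partial q(\bar u)$ means that $q(u)\ge q(\bar u)+v^T(u-\bar u)$ for all $u$. The next lemma is well known; the proof is included so that Section 3 is self-contained.

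**Lemma 2.1** *Let $\rho:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be proper, lsc, and convex, let $\alpha>0$, and put $q:=\rho+\frac\alpha2\|\cdot\|^2$. Then:*

*(a) For every $v\in\mathbb R^m$, the supremum $q^*(v)$ is finite and attained at a unique point $u_q(v)$, and*

$$u^Tv-q(u)\le q^*(v)-\frac\alpha2\|u-u_q(v)\|^2\qquad\forall u\in\mathbb R^m. \tag{1}$$

*(b) The function $q^*$ is differentiable, and $\nabla q^*=u_q$ is Lipschitz continuous with modulus $1/\alpha$.*

**Proof.** (a) A proper convex function has an affine minorant [18, Corollary 12.1.2]. Hence the proper lsc function $\ell(u):=q(u)-u^Tv$ tends to $+\infty$ as $\|u\|\to\infty$, and it has a minimizer $\bar u$. For $t\in(0,1)$, the convexity of $\rho$ gives

$$\ell(\bar u)\le\ell\big((1-t)\bar u+tu\big)\le(1-t)\ell(\bar u)+t\ell(u)-\frac\alpha2t(1-t)\|u-\bar u\|^2 .$$

Subtracting $\ell(\bar u)$, dividing by $t$, and letting $t\downarrow0$ yields $\ell(u)\ge\ell(\bar u)+\frac\alpha2\|u-\bar u\|^2$. This proves uniqueness and (1).

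(b) Let $\bar u=u_q(v)$. For every $s\in\mathbb R^m$,

$$0\le q^*(v+s)-q^*(v)-\bar u^Ts\le\sup_u\Big[(u-\bar u)^Ts-\frac\alpha2\|u-\bar u\|^2\Big]=\frac{\|s\|^2}{2\alpha}.$$

The first inequality comes from inserting $\bar u$ into the supremum $q^*(v+s)$, and the second from (1). Thus $\nabla q^*(v)=\bar u$. Adding the instances of (1) for the pairs $(u_q(v'),v)$ and $(u_q(v),v')$ gives

$$\alpha\|u_q(v)-u_q(v')\|^2\le\big(u_q(v)-u_q(v')\big)^T(v-v'),$$

which implies the Lipschitz bound. □

### 2.2 Piecewise Smoothness for a Parametric Convex Program

This subsection is needed only in Section 4. For $v\in\mathbb R^n$ and $\varepsilon\ge0$, consider

$$\min_{u\in\mathbb R^m}\ \phi(u,v)\quad\text{s.t.}\quad c_j(u)\le\varepsilon\quad(j=1,\dots,p). \tag{2}$$

**Assumption 2.2**

*(a) The function $\phi$ is $C^2$ on $\mathbb R^m\times\mathbb R^n$, and $\phi(\cdot,v)$ is strongly convex for every $v$.*

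*(b) Each $c_j$ is convex and $C^2$ on $\mathbb R^m$.*

*(c) The set $\mathcal F:=\{u\mid c_j(u)\le0,\ j=1,\dots,p\}$ is nonempty.*

Under this assumption, (2) has a unique solution $u(v,\varepsilon)$. We are interested in $u^*(v):=u(v,0)$.

**Definition 2.3**

*(a) A continuous mapping is* $PC^1$ near $\bar v$ *if there are finitely many $C^1$ mappings on an open neighborhood of $\bar v$ such that, at each point of this neighborhood, it agrees with one of them.*

*(b) The* constant rank constraint qualification (CRCQ) *holds at $\bar u\in\mathcal F$ if, for every $J\subseteq J_0:=\{j\mid c_j(\bar u)=0\}$, the rank of $Dc_J(u)$ is constant for $u$ near $\bar u$.*

Besides the implicit function theorem, we use two textbook facts.

- *KKT theorem* [18, Theorems 28.2 and 28.3]. If a differentiable convex program has a point satisfying all inequality constraints strictly, then at each minimizer the negative objective gradient is a nonnegative combination of the active constraint gradients.
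- *Carathéodory's theorem* [20, Corollary 7.1i]. A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent, possibly empty, subfamily.

**Lemma 2.4** *Let Assumption 2.2 hold. If $v^k\to v$ and $0\le\varepsilon_k\to0$, then $u(v^k,\varepsilon_k)\to u^*(v)$. In particular, $u^*$ is continuous.*

**Proof.** Put $u:=u^*(v)$ and $u^k:=u(v^k,\varepsilon_k)$, and suppose that $\|u^k-u\|\ge r>0$ along a subsequence. Let $\tilde u^k$ be the point of the segment $[u,u^k]$ at distance $r$ from $u$. Since $u$ is feasible for every problem (2), convexity gives $c_j(\tilde u^k)\le\varepsilon_k$ for all $j$ and $\phi(\tilde u^k,v^k)\le\phi(u,v^k)$. An accumulation point $\tilde u$ therefore satisfies $\tilde u\in\mathcal F$, $\phi(\tilde u,v)\le\phi(u,v)$, and $\|\tilde u-u\|=r$. This contradicts the uniqueness of $u$. □

**Theorem 2.5** ([8, Theorem 2.11]) *Let Assumption 2.2 hold, and let CRCQ hold at $\bar u:=u^*(\bar v)$. Then $u^*$ is $PC^1$ near $\bar v$.*

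**Proof.** For an index set $J$, consider the system

$$\nabla_u\phi(u,v)+Dc_J(u)^T\lambda=0,\qquad c_j(u)=\varepsilon\quad(j\in J) \tag{3}$$

in the unknowns $(u,\lambda)$, with parameters $(v,\varepsilon)\in\mathbb R^n\times\mathbb R$. For $J=\emptyset$, all terms involving $\lambda$ or $c_J$ are absent. Let $\mathcal J$ consist of those $J\subseteq J_0$ for which $B:=Dc_J(\bar u)$ has full row rank and (3) holds at $(\bar u,\lambda^J,\bar v,0)$ for some $\lambda^J\ge0$. This $\lambda^J$ is unique.

For $J\in\mathcal J$, the Jacobian of (3) with respect to $(u,\lambda)$ at this point is

$$\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad A:=\nabla^2_{uu}\phi(\bar u,\bar v)+\sum_{j\in J}\lambda^J_j\nabla^2c_j(\bar u),$$

where $A$ is positive definite. It is nonsingular: $Aa+B^Tb=0$ and $Ba=0$ imply $a^TAa=0$, so $a=0$, and then $b=0$. The implicit function theorem provides a $C^1$ mapping $u^J$ near $(\bar v,0)$ such that $u=u^J(v,\varepsilon)$ for every solution $(u,\lambda,v,\varepsilon)$ of (3) close enough to $(\bar u,\lambda^J,\bar v,0)$.

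We claim that, for all sufficiently small $\eta>0$,

$$u(v,\varepsilon)\in\{u^J(v,\varepsilon)\mid J\in\mathcal J\}\qquad\text{whenever }\|v-\bar v\|<\eta,\ \ 0<\varepsilon<\eta. \tag{4}$$

Otherwise the inclusion fails along a sequence $(v^k,\varepsilon_k)\to(\bar v,0)$ with $\varepsilon_k>0$. By Lemma 2.4, $u^k:=u(v^k,\varepsilon_k)\to\bar u$.

Every point of $\mathcal F$ is strictly feasible for (2) when $\varepsilon>0$. By the two facts above, $(u^k,\lambda^k,v^k,\varepsilon_k)$ thus solves (3) for some $\lambda^k\ge0$ and some $J$ for which $B_k:=Dc_J(u^k)$ has full row rank. Passing to a subsequence, we may take $J$ independent of $k$. From $c_j(u^k)=\varepsilon_k\to0$ for $j\in J$, we get $J\subseteq J_0$. By CRCQ, $Dc_J(\bar u)$ then has full row rank as well. Consequently,

$$\lambda^k=-(B_kB_k^T)^{-1}B_k\nabla_u\phi(u^k,v^k)$$

converges to a nonnegative limit. Taking limits in (3) shows that $J\in\mathcal J$ and $\lambda^k\to\lambda^J$. Hence $u^k=u^J(v^k,\varepsilon_k)$ for large $k$. This contradiction proves (4).

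Now fix $v$ with $\|v-\bar v\|<\eta$. As $\mathcal J$ is finite, a single $J$ serves in (4) along some sequence $\varepsilon\downarrow0$, and Lemma 2.4 gives $u^*(v)=u^J(v,0)$. So the continuous mapping $u^*$ is a selection of the finitely many $C^1$ mappings $u^J(\cdot,0)$. □

## 3 The Dual Gap Function Theorem

There are $N$ players. Player $\nu$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$, and has a cost function $\theta_\nu:\mathbb R^n\to\mathbb R$ and a strategy mapping $X_\nu:\mathbb R^{n-n_\nu}\rightrightarrows\mathbb R^{n_\nu}$. Put

$$\Omega(x):=X_1(x^{-1})\times\dots\times X_N(x^{-N}),\qquad W:=\{x\mid x\in\Omega(x)\}.$$

A point $\bar x$ *solves the GNEP* if $\bar x\in W$ and, for every $\nu$, the block $\bar x^\nu$ minimizes $\theta_\nu(\cdot,\bar x^{-\nu})$ over $X_\nu(\bar x^{-\nu})$.

**Assumption 3.1**

*(a) The set $W$ is nonempty.*

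*(b) Every $\theta_\nu$ is convex and continuous on $\mathbb R^n$.*

*(c) Every graph $\operatorname{gph}X_\nu=\{(x^{-\nu},z^\nu)\mid z^\nu\in X_\nu(x^{-\nu})\}$ is closed and convex.*

This is [8, Assumption 3.3], since a mapping is outer semicontinuous everywhere exactly when its graph is closed. For a fixed $\alpha>0$, the functions of [8] are

$$f_\alpha(x):=\frac\alpha2\|x\|^2+\sum_{\nu=1}^N\theta_\nu(x)+\delta_W(x),$$

$$h_\alpha(x):=\frac\alpha2\|x\|^2+\inf_{z\in\Omega(x)}\Big[\sum_{\nu=1}^N\theta_\nu(z^\nu,x^{-\nu})+\frac\alpha2\|x-z\|^2\Big],$$

with $\inf\emptyset=+\infty$, and the dual gap function is $d_\alpha^*:=h_\alpha^*-f_\alpha^*$.

We describe the game in terms of $x$ and the deviation $w=z-x$ by setting

$$K(x,w):=\sum_{\nu=1}^N\Big[\theta_\nu(x^\nu+w^\nu,x^{-\nu})+\delta_{\operatorname{gph}X_\nu}(x^{-\nu},x^\nu+w^\nu)\Big],$$

$$G_\alpha(x,w):=K(x,w)+\frac\alpha2\big(\|x\|^2+\|w\|^2\big).$$

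**Lemma 3.2** *Let Assumption 3.1 hold. Then:*

*(a) The functions $K$ and $K(\cdot,0)$ are proper, lsc, and convex.*

*(b) A point $x$ solves the GNEP if and only if $K(x,0)$ is finite and $K(x,w)\ge K(x,0)$ for all $w$.*

*(c) We have $f_\alpha(x)=G_\alpha(x,0)$ and $h_\alpha(x)=\inf_wG_\alpha(x,w)$.*

**Proof.** Each term of $K$ is an lsc convex function composed with a linear mapping, and $K(x,0)$ is finite exactly for $x\in W\ne\emptyset$. This gives (a). The $\nu$-th summand of $K$ involves no block of $w$ other than $w^\nu$. So, for $x\in W$, the sum is minimal at $w=0$ if and only if each summand is, which is (b). Statement (c) is the substitution $z=x+w$. □

By (c), the two conjugates are

$$f_\alpha^*(y)=\sup_{x}\big[x^Ty-G_\alpha(x,0)\big],\qquad h_\alpha^*(y)=\sup_{x,w}\big[x^Ty-G_\alpha(x,w)\big]=G_\alpha^*(y,0). \tag{5}$$

By (a), Lemma 2.1 applies to both $f_\alpha$ and $G_\alpha$. Hence both suprema are finite and uniquely attained, say at $x^f(y)$ and $(x^h(y),w^h(y))$. With $z^h:=x^h+w^h$, these are the maximizers and formulas of [8, Lemmas 3.10 and 3.11].

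We can now prove the main theorem.

**Theorem 3.3** ([8, Theorem 3.13]) *Let Assumption 3.1 hold, and let $\alpha>0$. Then:*

*(a) The function $d_\alpha^*$ is nonnegative and continuously differentiable on $\mathbb R^n$. More precisely, $\nabla f_\alpha^*=x^f$ and $\nabla h_\alpha^*=x^h$, and both mappings are Lipschitz continuous.*

*(b) If $d_\alpha^*(\bar y)=0$, then $\bar x:=\nabla f_\alpha^*(\bar y)$ solves the GNEP.*

*(c) If $\bar x$ solves the GNEP and $\bar y\in\partial h_\alpha(\bar x)$, then $d_\alpha^*(\bar y)=0$, and $\bar y$ is a global minimizer of $d_\alpha^*$.*

**Proof.** (a) The second supremum in (5) is taken over a larger set than the first, so $d_\alpha^*\ge0$. The other assertions are Lemma 2.1 (b) for $f_\alpha$ and $G_\alpha$.

(b) Since $\bar x=x^f(\bar y)$, we have

$$G_\alpha^*(\bar y,0)=h_\alpha^*(\bar y)=f_\alpha^*(\bar y)=\bar x^T\bar y-G_\alpha(\bar x,0).$$

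Thus $K(\bar x,0)$ is finite, and $(\bar x,0)$ attains the supremum $G_\alpha^*(\bar y,0)$. Inequality (1) with $q=G_\alpha$, $v=(\bar y,0)$, and $u=(\bar x,w)$ therefore reads

$$G_\alpha(\bar x,w)\ge G_\alpha(\bar x,0)+\frac\alpha2\|w\|^2\qquad\forall w\in\mathbb R^n.$$

The quadratic terms cancel and leave $K(\bar x,w)\ge K(\bar x,0)$. By Lemma 3.2 (b), $\bar x$ solves the GNEP.

(c) By Lemma 3.2 (b), $w=0$ minimizes $K(\bar x,\cdot)$, and hence also $G_\alpha(\bar x,\cdot)$. So $h_\alpha(\bar x)=f_\alpha(\bar x)$. The inclusion $\bar y\in\partial h_\alpha(\bar x)$ says that $\bar x$ attains the supremum $h_\alpha^*(\bar y)$. Consequently,

$$h_\alpha^*(\bar y)=\bar x^T\bar y-h_\alpha(\bar x)=\bar x^T\bar y-f_\alpha(\bar x)\le f_\alpha^*(\bar y).$$

Together with $d_\alpha^*\ge0$, this proves (c). □

The growth inequality also gives a quantitative form of [8, Proposition 3.15]. For general differences of Moreau envelopes, a related estimate is [23, Lemma 4 (iii)].

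**Corollary 3.4** *Let Assumption 3.1 hold. Then, for all $y\in\mathbb R^n$,*

$$d_\alpha^*(y)\ge\frac\alpha2\Big(\|x^f(y)-x^h(y)\|^2+\|x^h(y)-z^h(y)\|^2\Big),$$

*and $d_\alpha^*(y)=0$ if and only if $x^f(y)=x^h(y)=z^h(y)$.*

**Proof.** The estimate is (1) with $q=G_\alpha$, $v=(y,0)$, and $u=(x^f(y),0)$. It implies the "only if" part. If the three points coincide, then $w^h(y)=0$, so the two suprema in (5) agree. □

## 4 Second-Order Properties

We now specialize to games with smooth data.

**Assumption 4.1**

*(a) Each strategy mapping has the form $X_\nu(x^{-\nu})=\{x^\nu\mid g_i^\nu(x^\nu,x^{-\nu})\le0,\ i=1,\dots,m_\nu\}$.*

*(b) All functions $g_i^\nu$ and $\theta_\nu$ are convex and $C^2$ on $\mathbb R^n$.*

*(c) The set $W$ is nonempty.*

This implies Assumption 3.1. The set $W$ is described by the inequalities $g_i^\nu(x)\le0$, and $\operatorname{gph}\Omega=\{(x,z)\mid z\in\Omega(x)\}$ by the inequalities $g_i^\nu(z^\nu,x^{-\nu})\le0$. CRCQ refers to these descriptions.

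**Theorem 4.2** ([8, Theorem 4.4]) *Let Assumption 4.1 hold. Suppose that CRCQ holds for $W$ at $x^f(\bar y)$ and for $\operatorname{gph}\Omega$ at $(x^h(\bar y),z^h(\bar y))$. Then $\nabla d_\alpha^*$ is $PC^1$ near $\bar y$.*

**Proof.** By (5), the points $x^f(y)$ and $(x^h(y),z^h(y))$ solve

$$\min_{x\in W}\ \frac\alpha2\|x\|^2+\sum_{\nu=1}^N\theta_\nu(x)-x^Ty$$

and

$$\min_{(x,z)\in\operatorname{gph}\Omega}\ \frac\alpha2\big(\|x\|^2+\|x-z\|^2\big)+\sum_{\nu=1}^N\theta_\nu(z^\nu,x^{-\nu})-x^Ty,$$

respectively. Both programs satisfy Assumption 2.2 with parameter $y$, because their quadratic terms are positive definite and $W\neq\emptyset$. By Theorem 2.5, $x^f$ and $x^h$ are $PC^1$ near $\bar y$. Then so is $\nabla d_\alpha^*=x^h-x^f$, whose pieces are the differences of their pieces. □

Affine constraints satisfy CRCQ at every feasible point, so we also recover [8, Corollary 4.5].

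**Corollary 4.3** *Let Assumption 4.1 hold with affine functions $g_i^\nu$. Then $\nabla d_\alpha^*$ is $PC^1$ near every point of $\mathbb R^n$.*

## 5 Final Remarks

The dual gap function theorem follows from comparing a strongly concave maximization problem with its restriction to the subspace $w=0$. The game enters only through Lemma 3.2, and neither the convexity nor the lower semicontinuity of $h_\alpha$ is used.

Since the function $d_\alpha^*$ is that of [8], its known limitations remain. Theorem 3.3 (c) gives no information when $\partial h_\alpha(\bar x)$ is empty, which can happen [8, Example 3.16]. Moreover, a stationary point of $d_\alpha^*$ need not be a zero, and we have not addressed the question from [8] of conditions that exclude this.

## References

[1] H. Dietrich: *A smooth dual gap function solution to a class of quasivariational inequalities.* J. Math. Anal. Appl. 235, 1999, pp. 380–393.

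[2] A. Dreves, C. Kanzow, O. Stein: *Nonsmooth optimization reformulations of player convex generalized Nash equilibrium problems.* J. Global Optim. 53, 2012, pp. 587–614.

[3] R. Ellaia: *Contribution à l'analyse et l'optimisation de différence de fonctions convexes.* Thesis, Université Paul Sabatier, Toulouse, 1984.

[4] F. Facchinei, C. Kanzow: *Generalized Nash equilibrium problems.* Ann. Oper. Res. 175, 2010, pp. 177–211.

[5] G. Gürkan, J.-S. Pang: *Approximations of Nash equilibria.* Math. Program. 117, 2009, pp. 223–253.

[6] N. Harms: *Primal and Dual Gap Functions for Generalized Nash Equilibrium Problems and Quasi-Variational Inequalities.* Dissertation, University of Würzburg, 2014.

[7] N. Harms, T. Hoheisel, C. Kanzow: *On a smooth dual gap function for a class of quasi-variational inequalities.* J. Optim. Theory Appl., DOI: 10.1007/s10957-014-0536-4.

[8] N. Harms, T. Hoheisel, C. Kanzow: *On a smooth dual gap function for a class of player convex generalized Nash equilibrium problems.* Preprint 322, Institute of Mathematics, University of Würzburg, March 2014. Published in J. Optim. Theory Appl., DOI: 10.1007/s10957-014-0631-6.

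[9] A. von Heusinger, C. Kanzow, M. Fukushima: *Newton's method for computing a normalized equilibrium in the generalized Nash game through fixed point formulation.* Math. Program. 132, 2012, pp. 99–123.

[10] J.-B. Hiriart-Urruty: *How to regularize a difference of convex functions.* J. Math. Anal. Appl. 162, 1991, pp. 196–209.

[11] W.W. Hogan: *Point-to-set maps in mathematical programming.* SIAM Rev. 15, 1973, pp. 591–603.

[12] R. Janin: *Directional derivative of the marginal function in nonlinear programming.* Math. Program. Stud. 21, 1984, pp. 110–126.

[13] J.-J. Moreau: *Proximité et dualité dans un espace hilbertien.* Bull. Soc. Math. France 93, 1965, pp. 273–299.

[14] H. Nikaido, K. Isoda: *Note on noncooperative convex games.* Pac. J. Math. 5, 1955, pp. 807–815.

[15] J.-S. Pang, D. Ralph: *Piecewise smoothness, local invertibility, and parametric analysis of normal maps.* Math. Oper. Res. 21, 1996, pp. 401–426.

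[16] L. Qi, Z. Wei: *On the constant positive linear dependence condition and its application to SQP methods.* SIAM J. Optim. 10, 2000, pp. 963–981.

[17] D. Ralph, S. Dempe: *Directional derivatives of the solution of a parametric nonlinear program.* Math. Program. 70, 1995, pp. 159–172.

[18] R.T. Rockafellar: *Convex Analysis.* Princeton University Press, Princeton, 1970.

[19] R.T. Rockafellar: *Conjugate Duality and Optimization.* SIAM, Philadelphia, 1974.

[20] A. Schrijver: *Theory of Linear and Integer Programming.* Wiley, Chichester, 1986.

[21] I. Singer: *A Fenchel-Rockafellar type duality theorem for maximization.* Bull. Aust. Math. Soc. 20, 1979, pp. 193–198.

[22] K. Sun, X.A. Sun: *Algorithms for difference-of-convex (DC) programs based on difference-of-Moreau-envelopes smoothing.* arXiv:2104.01470, 2021.

[23] A. Themelis, B. Hermans, P. Patrinos: *A new envelope function for nonsmooth DC optimization.* arXiv:2004.00083, 2020.

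[24] J.F. Toland: *Duality in non-convex optimization.* J. Math. Anal. Appl. 66, 1978, pp. 399–415.
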